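# Averaged Directions in Adaptive Stochastic Quasigradient Procedures

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider the convex stochastic optimization problem

$$\min F(x)=Ef(x,\omega),\qquad x\in X\subset R^n, \tag{1}$$

where $X$ is convex and compact. It is solved by a stochastic quasigradient method with an on-line stepsize $\rho_s$. An on-line rule usually looks at the current quasigradient $\xi^s$ before it fixes $\rho_s$, and this can bias the step. Uryasev [1, Theorem 1] proved Cesàro convergence for such rules under the usual conditions, provided that $\rho_s/\rho_{s-1}\to1$ (see also [2]). The algorithm he implemented [1, Section 18.4] retains only the safeguard

$$d\le \rho_s/\rho_{s-1}\le u, \tag{2}$$

with $d=1/4$ and $u=3$. That algorithm also smooths two noisy scalars by a running average with window $k=1/D$, but it leaves the direction unsmoothed. This suggests a question. **If the same average is applied to the direction, how long must the window be to make up for the lost condition $\rho_s/\rho_{s-1}\to1$?**

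One would expect a longer window to help, since the direction becomes less noisy. We show that in the worst case over stepsize rules averaging does not help, and can do much harm, while the window is small compared with $\ln s$. Throughout, $0\le d<1<u$, the quasigradients are bounded, the window varies regularly, and the steps satisfy $\sum\rho_s=\infty$ and $k_s\rho_s\to0$.

- **A threshold.** For a fixed window with $u(1-D)^2\le1$, the Cesàro error is bounded in terms of the variance $\sigma^2$ of the noise. For unbiased quasigradients and $d=0$, its worst value is exactly $\sigma\sqrt{u-1}\,\operatorname{diam}X$, whatever the window. If $u(1-D)^2>1$, there is no bound in terms of $\sigma$ and $\operatorname{diam}X$.
- **The possible limits.** For independent samples and strictly convex $f(\cdot,\omega)$, we find all points to which the method can converge, for every fixed window. They are the solutions of (1) under an explicit family of distorted laws of $\omega$.
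- **An entropy ball.** If $k_s\to\infty$ and $k_s=o(\ln s)$, this family becomes exactly the ball of relative entropy $\ln u$ around the true law. It contains the families of all fixed windows, and it does not depend on $d$.

If $k_s/\ln s\to\infty$, the bias disappears, by a classical argument. The borderline case $k_s\asymp\ln s$ is covered only by an upper bound.

Averaged directions go back to [3], and were combined with particular on-line rules in [4]. They are now known as momentum. An upper bound on the step ratio is implicit in Adam [5] and is imposed explicitly in the experiments of [6]. Adam can miss the solution [7], and its limits are described in [8]. The closest general result we know is [9]. It bounds the error of methods with momentum by the total variation of their stepsizes, with constants that depend on the momentum and on a uniform bound for the gradients. It does not identify the limits, the threshold or the entropy ball. Our lower bounds use specially constructed rules. They concern what (2) can guarantee, and are not claims about the particular rules of [1] or [5].

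Section 2 describes the method, and Section 3 analyzes its convergence. The worst rules are constructed in Section 4. Section 5 treats two test problems, the first of which shows that the estimates are sharp.

## 2 Algorithm Description

Let $B_s$ be the $\sigma$-field of everything observed up to and including $\xi^s$. The field $B_{-1}$ is trivial, and $x^0,\rho_0$ are nonrandom. For a sequence $h_s$ of numbers or vectors, define its running average and its Cesàro mean by

$$\hat h_s=\hat h_{s-1}+D_s(h_s-\hat h_{s-1}),\quad \hat h_{-1}=0,\qquad M_s[h]=\frac{\sum_{l=0}^s\rho_lh_l}{\sum_{l=0}^s\rho_l}.$$

With $\pi_X$ denoting projection on $X$, the method is

$$x^{s+1}=\pi_X(x^s-\rho_sv^s),\qquad v^s=\hat\xi^s,\qquad \bar x^s=M_s[x]. \tag{3}$$

The windows $k_s=1/D_s\ge1$ are nonrandom and nondecreasing, with $k_{s+1}-k_s\to0$. Hence $\sum D_s=\infty$ and $k_{s+1}/k_s\to1$. The window is called

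- *fixed* if $D_s\equiv D$ (the case $D=1$ is the method without averaging);
- *slow* if $k_s\to\infty$ and $k_s/\ln s\to0$;
- *fast* if $k_s/\ln s\to\infty$.

A stepsize rule is *admissible* if $\rho_s>0$ is $B_s$-measurable, (2) holds, and almost surely (a.s.)

$$k_s\rho_s\to0,\qquad \sum_{s=0}^\infty\rho_s=\infty. \tag{4}$$

Let us first describe the mechanism informally. Suppose that the samples $\omega^s\in\Omega$ are independent with law $P$. The steps put weights on the histories $(\omega^s,\omega^{s-1},\dots)$, and so define a law $Q$ on sequences $\boldsymbol\omega=(\omega_0,\omega_1,\dots)$, written with the newest sample first. Under the weight $\rho_{s-1}$ the newest sample is unbiased, so the history has the law $TQ=P\otimes Q$. By (2) we therefore expect

$$d\,TQ\le Q\le u\,TQ. \tag{5}$$

A sample of age $i$ may have had its weight multiplied by $u^{i+1}$, and it still has the share $D(1-D)^i$ in the direction. Averaging thus gives the stepsize time to grow while an unusual sample is still acting.

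Let $\Pi$ be the set of probability measures satisfying (5), and let $Q^{(i)}$ be the law of $\omega_i$ under $Q$. Put

$$\mathcal P_D=\Big\{\sum_{i\ge0}D(1-D)^iQ^{(i)}:Q\in\Pi\Big\},\qquad \mathcal K=\{\mu:H(\mu|P)\le\ln u\}.$$

Here $H(\mu|P)=\int\ln(d\mu/dP)\,d\mu$, and $H=\infty$ if $\mu$ is not absolutely continuous. For compact metric $\Omega$ we shall use the Donsker–Varadhan formula [10, Lemma 1.4.3]

$$H(\mu|P)=\sup_{\phi\in C(\Omega)}\Big(\int\phi\,d\mu-\ln\int e^\phi dP\Big). \tag{6}$$

The norm of a measure is its total variation.

## 3 Convergence Analysis

The first theorem does not require independence. Put

$$\kappa(u)=\inf_{\lambda>0}\frac{\ln u+\ln\cosh\lambda}{\lambda}\le\min\{1,\sqrt{2\ln u}\}.$$

**Theorem 1.** *Let $F$ be convex on a neighborhood of $X$, let $x^*$ solve (1), and let the rule be admissible. Suppose that $\xi^s=F_x(x^s)+b^s+\zeta^s$, where $F_x(x^s)\in\partial F(x^s)$, the vector $\zeta^s$ is $B_s$-measurable, and a.s.*

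$$\max_{x,y\in X}\|x-y\|=C_1,\qquad \|\xi^s\|\le C,\qquad \limsup_{s\to\infty}\|b^s\|\le\bar b,$$

$$E(\zeta^s|B_{s-1})=0,\qquad\|\zeta^s\|\le C_2,\qquad E(\|\zeta^s\|^2|B_{s-1})\le\sigma^2 .$$

*Then*

$$\limsup_{s\to\infty}F(\bar x^s)-F(x^*)\le C_1(\bar b+\Gamma)\quad\text{a.s.,}$$

*where one may take:*

*(a) $\Gamma=C_2\,\kappa(u)$, for every window;*

*(b) $\Gamma=\sigma\sqrt{\dfrac{(u-1)(1-d)}{1-du(1-D)^2}}$, for a fixed window with $u(1-D)^2\le1$;*

*(c) $\Gamma=0$, for a fast window.*

**Corollary.** *If (2) is replaced by $\limsup\rho_s/\rho_{s-1}\le1$ a.s., one may take $\Gamma=0$ for every window.*

**Proof.** 1. *Reduction to the noise.* Fix $y\in X$ and put $e_s=\langle\xi^s,x^s-y\rangle$. We have $\|v^s\|\le C$, and so $\|x^s-x^{s-1}\|\le C\rho_{s-1}=o(D_s)$. The difference $a_s=\langle v^s,x^s-y\rangle-\hat e_s$ satisfies

$$a_s=(1-D_s)\big(a_{s-1}+\langle v^{s-1},x^s-x^{s-1}\rangle\big)=(1-D_s)a_{s-1}+o(D_s).$$

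Since $\sum D_s=\infty$, it tends to zero. In the same way, since $F$ is Lipschitz on $X$, the running average of $F(x^s)$ differs from $F(x^s)$ by $o(1)$. Summing the inequalities

$$\|x^{s+1}-y\|^2\le\|x^s-y\|^2-2\rho_s\langle v^s,x^s-y\rangle+C^2\rho_s^2, \tag{7}$$

we obtain, on every path satisfying (4) and for every $y\in X$,

$$\limsup_{s\to\infty}M_s[\hat e]\le0. \tag{8}$$

Take $y=x^*$ and $h_s=-\langle\zeta^s,x^s-x^*\rangle$. Then $e_s\ge F(x^s)-F(x^*)-C_1\|b^s\|-h_s$. By (8) and the convexity of $F$, it remains to prove that $\limsup M_s[\hat h]\le C_1\Gamma$.

2. *An entropy inequality.* Let $h_s$ be any uniformly bounded adapted sequence with $E(e^{\lambda h_s}|B_{s-1})\le e^\psi$, where $\lambda>0$. We claim that

$$\limsup_{s\to\infty}M_s[\hat h]\le c:=\frac{\ln u+\psi}{\lambda}\quad\text{a.s.} \tag{9}$$

Put $a_s=\lambda(\hat h_s-c)$. Then $k_{s+1}a_{s+1}=(k_{s+1}-1)a_s+\lambda(h_{s+1}-c)$. Since $\rho_{s+1}\le u\rho_s$ and $ue^{\psi-\lambda c}=1$,

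$$E(\rho_{s+1}e^{k_{s+1}a_{s+1}}|B_s)\le\rho_se^{(k_{s+1}-1)a_s}.$$

The function $G_s(t)=\ln(1+\rho_se^{ta_s})$ is convex, with $G_s'(0)=a_s\rho_s/(1+\rho_s)$. For $s\ge s_0$ we have $0\le k_{s+1}-1\le k_s$, and therefore

$$G_s(k_s)-G_s(k_{s+1}-1)\ge w_sa_s,\qquad w_s=(1+k_s-k_{s+1})\frac{\rho_s}{1+\rho_s}.$$

The last two displays show that

$$(1+\rho_se^{k_sa_s})\exp\Big(\sum_{l=s_0}^{s-1}w_la_l\Big),\qquad s\ge s_0,$$

is a positive supermartingale. It is a.s. bounded, so the partial sums of $\sum w_la_l$ are bounded above. Since $w_l/\rho_l\to1$ and $a_l$ is bounded, (9) follows.

The sequence $h_s$ of step 1 is conditionally centered and $|h_s|\le C_1C_2$. Hence $E(e^{\lambda h_s/(C_1C_2)}|B_{s-1})\le\cosh\lambda$, and (9) gives (a).

For the Corollary, fix $u>1$ and apply (9) to the weights defined by $\rho_0'=\rho_0$ and $\rho'_s=\rho'_{s-1}\min\{\rho_s/\rho_{s-1},u\}$. From some random time on they are a constant multiple of $\rho_s$, so the limits of the Cesàro means are unchanged. Now let $u\downarrow1$.

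3. *Comparison of consecutive weights.* Let $g_s\ge0$ be uniformly bounded and adapted, and put $g'_s=E(g_{s+1}|B_s)$. Then a.s.

$$d\,M_s[g']-o(1)\le M_s[g]\le u\,M_s[g']+o(1). \tag{10}$$

Indeed, let $S_l=\rho_0+\dots+\rho_l$. Since $\sum\rho_l^2/S_l^2<\infty$, the martingale $\sum\rho_l(g_{l+1}-g'_l)/S_l$ converges a.s. By Kronecker's lemma, $\sum_{l<s}\rho_l(g_{l+1}-g_l')=o(S_s)$. It remains to use $d\rho_lg_{l+1}\le\rho_{l+1}g_{l+1}\le u\rho_lg_{l+1}$.

4. *Proof of (b).* Put $\beta=1-D$ and $Y_s=\hat h_s/D=h_s+\beta Y_{s-1}$, with $h_s$ from step 1. Fix a path on which (10) holds for $g_s=(Y_s-c)^2$ and all rational $c$. Here

$$g'_s=E(h_{s+1}^2|B_s)+(\beta Y_s-c)^2 .$$

Choose a subsequence along which $M_s[\hat h]$ tends to its upper limit $\gamma$, so that $M_s[Y]\to\gamma/D$. We may also assume that $M_s[Y^2]\to(\gamma/D)^2+W$, and that the Cesàro means of $E(h_{s+1}^2|B_s)$ tend to some $\tau^2\le C_1^2\sigma^2$.

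Put $V=\tau^2+\beta^2W$ and $t=\beta\gamma/D-c$. Then (10) gives, for all real $t$ by continuity,

$$d(V+t^2)\le W+(\gamma+t)^2\le u(V+t^2).$$

Take $t=\gamma/(u-1)$ in the right inequality and $t=-\gamma/(1-d)$ in the left one:

$$\frac{u\gamma^2}{u-1}\le uV-W,\qquad \frac{d\gamma^2}{1-d}\le W-dV.$$

Multiply these by $(1-d\beta^2)/(u-d)$ and $(1-u\beta^2)/(u-d)$ respectively. Both factors are nonnegative because $u\beta^2\le1$. Adding, we get

$$\gamma^2\,\frac{1-du\beta^2}{(u-1)(1-d)}\le V-\beta^2W=\tau^2\le C_1^2\sigma^2 .$$

5. *Proof of (c).* This is the familiar $o(1/\ln s)$ argument of stochastic approximation; see [11, Section 4]. Let $A_s$ be the sum of squares of the coefficients of $h_0,\dots,h_s$ in $\hat h_s$. Then $A_s=(1-D_s)^2A_{s-1}+D_s^2$. For large $s$ we have $(1-D_s)k_s\le k_{s-1}$, so

$$k_sA_s\le(1-D_s)k_{s-1}A_{s-1}+D_s .$$

Hence $A_s=O(1/k_s)$. By Azuma's inequality, the probability that $|\hat h_s|>\varepsilon$ is at most $2e^{-c\varepsilon^2k_s}$ for some $c>0$. This is summable for a fast window, so $\hat h_s\to0$ a.s. ∎

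We now turn to the limits themselves. For a probability measure $\mu$ on $\Omega$, put $F_\mu(x)=\int f(x,\omega)\,\mu(d\omega)$, and let $X_\mu$ be the set of minimum points of $F_\mu$ on $X$.

**Theorem 2.** *Let $\Omega$ be a compact metric space. Let $f$ be continuous on $X\times\Omega$, and convex and $C$-Lipschitz in $x$. Let $\omega^s$ be $B_s$-measurable, independent of $B_{s-1}$, with law $P$. Let $\xi^s$ be a subgradient of $f(\cdot,\omega^s)$ at $x^s$ with $\|\xi^s\|\le C$. Put $\mathcal P=\mathcal P_D$ for a fixed window and $\mathcal P=\mathcal K$ for a slow window. Then:*

*(i) For every admissible rule, a.s. on the event that $x^s$ converges, its limit belongs to $X_\mu$ for some $\mu\in\mathcal P$.*

*(ii) For every $\mu\in\mathcal P$ there is an admissible rule, which observes the samples and does not depend on $f$, such that $\operatorname{dist}(x^s,X_\mu)\to0$ a.s.*

*(iii) For every $D\in(0,1]$,*

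$$\mathcal P_1=\{\mu:dP\le\mu\le uP\}\subset\mathcal P_D\subset\mathcal K,$$

*and the distance from any $\mu\in\mathcal K$ to $\mathcal P_D$ tends to zero as $D\to0$.*

In particular, if $f$ is strictly convex in $x$, the possible limits are exactly the minimum points of the functions $F_\mu$, $\mu\in\mathcal P$.

The set $\mathcal P_1$ serves here as a point of comparison. It is the dual set of a mixture of the mean and the conditional value-at-risk [12], whereas $\mathcal K$ is the dual set of the entropic value-at-risk [13].

**Proof.** We prove (i) and (iii) here, and (ii) in Section 4.

1. *The limit laws.* Define a measure $\mu_s$ on $\Omega$ by $\int\phi\,d\mu_s=M_s[\hat h]$, where $h_l=\phi(\omega^l)$. Its mass tends to one. We show that a.s. every weak limit point $\mu$ of $\mu_s$ belongs to $\mathcal P$.

For a slow window, apply (9) with $\lambda=1$ to a countable dense set of $\phi\in C(\Omega)$. This gives $\int\phi\,d\mu\le\ln u+\ln\int e^\phi dP$, so $\mu\in\mathcal K$ by (6).

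For a fixed window, let $\boldsymbol\omega^s=(\omega^s,\dots,\omega^0,\omega_*,\omega_*,\dots)$, where $\omega_*$ is an arbitrary fixed point. Let $Q_s$ be the Cesàro mean of the unit masses at these histories. Apply (10) to $g_s=G(\boldsymbol\omega^s)$, for a countable dense set of nonnegative continuous $G$. Since $g'_s=\int G(\omega,\boldsymbol\omega^s)P(d\omega)$, every limit point $Q$ of $Q_s$ satisfies (5). Moreover,

$$\Big\|\mu_s-\sum_iD(1-D)^iQ_s^{(i)}\Big\|\to0.$$

The space of histories is compact, so $\mu\in\mathcal P_D$.

2. *Proof of (i).* Suppose that $x^s\to z$, and let $\mu$ be a limit point of $\mu_s$. For every $y\in X$,

$$e_s\ge f(x^s,\omega^s)-f(y,\omega^s)=f(z,\omega^s)-f(y,\omega^s)+o(1).$$

Thus (8) gives $F_\mu(z)\le F_\mu(y)$.

3. *The inclusions.* If $Q\in\Pi$, then $dP\le Q^{(0)}\le uP$. Conversely, if $dP\le\mu\le uP$, the infinite product $\mu^\infty$ belongs to $\Pi$, and all its marginals equal $\mu$. This identifies $\mathcal P_1$ and shows that $\mathcal P_1\subset\mathcal P_D$.

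Now let $Q\in\Pi$ and $\phi\in C(\Omega)$. With $k=1/D$, put

$$a(\boldsymbol\omega)=\sum_iD(1-D)^i\phi(\omega_i)-\ln u-\ln\int e^\phi dP .$$

Then $\int e^{ka}dQ\le u\int e^{ka}\,d(TQ)=\int e^{(k-1)a}dQ$. Since $e^{ka}-e^{(k-1)a}\ge a$, we get $\int a\,dQ\le0$. By (6), $\mathcal P_D\subset\mathcal K$.

4. *Reaching the entropy ball.* We prove that for every $\mu\in\mathcal K$ and $\varepsilon\in(0,1)$ there are $Q\in\Pi$ and an integer $I$ such that

$$\|Q^{(i)}-\mu\|\le\varepsilon\qquad\text{for all } i\ge I. \tag{11}$$

This completes (iii), since the corresponding element of $\mathcal P_D$ lies within $\varepsilon+2ID$ of $\mu$.

Let $\nu=(1-\varepsilon/4)\mu+(\varepsilon/4)P$ and $q=d\nu/dP\ge\varepsilon/4$. By convexity of the entropy, $\int\ln q\,d\nu<\ln u$. Put

$$\Lambda(\boldsymbol\omega)=\sup_{l\ge0}\sum_{i<l}\ln\frac{q(\omega_i)}{u}\ge0 .$$

This is Loynes' formula [14] for the workload of a queue in which the demands $\ln q$ are served at the rate $\ln u$. By the law of large numbers, $\Lambda$ is finite $\nu^\infty$-a.s. Writing $\boldsymbol\omega'=(\omega_1,\omega_2,\dots)$, we have

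$$\Lambda(\boldsymbol\omega)\ge\ln(q(\omega_0)/u)+\Lambda(\boldsymbol\omega'). \tag{12}$$

Let $R$ be the probability measure with density $\varphi=\mathrm{const}\cdot e^{-\Lambda}$ relative to $\nu^\infty$. Then $TR$ has density $\varphi(\boldsymbol\omega')/q(\omega_0)$, so (12) says that $R\le u\,TR$.

The density $\varphi$ is the $L^1$ limit of its conditional expectations given finitely many coordinates. Under each of these approximating densities, all later coordinates have law $\nu$. Hence $\|R^{(i)}-\nu\|\to0$.

Finally, put

$$Q=(1-d)\sum_{l\ge0}d^lT^lR .$$

Then $Q=(1-d)R+d\,TQ\ge d\,TQ$. Also $Q\le u\,TQ$, because $T$ preserves order. Since $(T^lR)^{(i)}=R^{(i-l)}$ for $i\ge l$, we have $\|Q^{(i)}-\nu\|\to0$. As $\|\nu-\mu\|\le\varepsilon/2$, this proves (11). ∎

## 4 Implementation of the Worst Rules

In this section we construct the rule required in Theorem 2(ii). It works in blocks numbered $j=2,3,\dots$, and block $j$ uses a measure $Q\in\Pi$.

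For a fixed window, $Q$ is a measure representing $\mu\in\mathcal P_D$, the same in all blocks. For a slow window, $Q$ satisfies (11) with parameters $\varepsilon_j,I_j$. We let $\varepsilon_j$ tend to zero so slowly that $I_jD_j\to0$.

By (5) and induction, the law of $(\omega_0,\dots,\omega_{i-1})$ under $Q$ has a density $q_i$ relative to $P^i$. With $q_0=1$, the densities can be chosen so that everywhere

$$d\,q_{i-1}(\omega_1,\dots,\omega_{i-1})\le q_i(\omega_0,\dots,\omega_{i-1})\le u\,q_{i-1}(\omega_1,\dots,\omega_{i-1}). \tag{13}$$

Fix an integer $\ell\ge2$ with $ud^{\ell-1}\le1/2$.

**Algorithm.** Start with $j=2$, $t=0$ and $\rho_0=1/2$.

**Step 1.** Set $N=\lceil\sqrt{k_{j^2}\ln j}\,\rceil$, $L=\ell N$ and $p_0=1$.

**Step 2.** For $i=1,\dots,L$, after observing $\omega^{t+i}$, set

$$p_i=\begin{cases}q_i(\omega^{t+i},\dots,\omega^{t+1}),&i\le N,\\ d\,p_{i-1},&i>N,\end{cases}\qquad \rho_{t+i}=\max\Big\{\frac{p_i}{j},\ \frac{u^{i-L}}{j+1}\Big\},$$

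and perform iteration (3).

**Step 3.** Replace $t$ by $t+L$ and $j$ by $j+1$, and go to Step 1.

**Proof of Theorem 2(ii).** 1. *Admissibility.* We have $p_L\le(ud^{\ell-1})^N\le1/2$, so block $j$ ends with the step $1/(j+1)$. Thus it starts from $\rho_t=1/j$, which agrees with the formula of Step 2 for $i=0$. In particular, $\sum\rho_s=\infty$.

By (13), both sequences under the maximum satisfy $da_{i-1}\le a_i\le ua_{i-1}$. Hence so does their maximum, and (2) holds.

For fixed and slow windows, $N=o(\ln j)$ and $k_{j^2}=o(N)$. Consequently $j\le t\le t+L\le j^2$ for large $j$. The sum of the steps in block $j$ is at most

$$\Theta_j=Lu^N/j=j^{-1+o(1)},$$

and so $k_s\rho_s\to0$.

2. *The effect of one block.* Put $z=x^{t+1}$, and let $y$ be the projection of $z$ on $X_\mu$. Put $\Delta_j=\|z-y\|^2$ and $\phi=f(z,\cdot)-f(y,\cdot)$. These are $B_t$-measurable, and $|\phi|\le CC_1$, where $C_1$ is the diameter of $X$. Write

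$$v^{t+i}=\sum_{l<i}w_{il}\,\xi^{t+i-l}+r_iv^t .$$

The coefficients are nonrandom and sum to one. For large $j$ they satisfy $0\le w_{il}\le D_j$ and $0\le r_i\le(1-D_{j^2})^i$. The iterates in the block are within $C\Theta_j$ of each other, so the subgradient inequality gives

$$\langle v^{t+i},x^{t+i}-y\rangle\ge\sum_{l<i}w_{il}\,\phi(\omega^{t+i-l})-CC_1r_i-2C^2\Theta_j. \tag{14}$$

Sum (7) over the block. In the terms with inner products, replace $\rho_{t+i}$ by $p_i/j$ for $i\le N$, and by zero for $i>N$. The inner products are bounded by $CC_1$, and the total change of the weights is at most

$$\frac1j\Big(\frac{d\,p_N}{1-d}+\frac{u}{u-1}\Big).$$

For $l<i\le N$ we have

$$E(p_i|B_t)=1,\qquad E\big(p_i\,\phi(\omega^{t+i-l})|B_t\big)=\int\phi\,dQ^{(l)}.$$

Together with (14), this yields

$$E(\Delta_{j+1}|B_t)\le\Delta_j-\frac{2N}{j}\big(F_\mu(z)-\min_XF_\mu\big)+O\Big(\frac1j+\Theta_j^2+\frac1j\sum_{i=1}^N(r_i+\eta_i)\Big), \tag{15}$$

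where $\eta_i=\big\|\sum_{l<i}w_{il}Q^{(l)}-\mu\big\|$.

For a fixed window, $\eta_i=r_i$. For a slow window, $\eta_i\le r_i+2I_jD_j+\varepsilon_j$. In both cases $\sum_ir_i\le k_{j^2}=o(N)$. The remainder in (15) is therefore $o(N/j)$, with a nonrandom bound.

3. *Convergence.* Fix $\delta>0$. By compactness and (15), there is $c>0$ such that, for large $j$,

$$E(\Delta_{j+1}-\Delta_j|B_t)\le-c/j\qquad\text{whenever }\Delta_j\ge\delta.$$

The increments of $\Delta_j$ are $O(\Theta_j)$, and $\sum\Theta_j^2<\infty$. Hence the martingale part of $\Delta_j$ converges a.s.

Since $\sum1/j=\infty$, we have $\Delta_j<\delta$ infinitely often. During a late excursion above $\delta$ the drift is negative, while the first jump and the oscillation of the martingale are $o(1)$. Such an excursion cannot reach $2\delta$. Thus $\Delta_j\to0$. Since $\Theta_j\to0$, also $\operatorname{dist}(x^s,X_\mu)\to0$ a.s. ∎

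**Recommendations on the choice of parameters.** The following advice concerns worst-case guarantees. Its sharpness is proved in the next section.

- If only the variance of the noise is known, a fixed window should satisfy $u(1-1/k)^2\le1$. For $u=3$ this means $k\le2.366\ldots$ The windows $k=4$ and $k=6$, suggested in [1] for the scalar averages, would require $u\le16/9$ and $u\le36/25$ if used for the direction.
- With a slow window, moving $d<1$ closer to one does not reduce the set of limits. Only $u$ matters.
- A window such as $k_s=(s+1)^{1/3}$ removes the bias of every rule satisfying (4).

## 5 Results for Test Problems

**Problem 1.** Consider the linear problem

$$X=[0,C_1],\qquad f(x,\omega)=(m-\omega)x,\qquad m>0,$$

where $\omega$ takes two values and $E\omega=0$. The solution is $x^*=0$. Since $\xi^s=m-\omega^s$, a rule that observes the samples needs only the quasigradients.

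**Theorem 3.** *In each of the following cases there are a law of $\omega$ and an admissible rule for which $x^s\to C_1$ a.s., so that $F(\bar x^s)-F(x^*)\to C_1m$:*

*(a) $|\omega|\le C_2$ and $m<C_2\kappa(u)$, and the window is slow, or is fixed and sufficiently long;*

*(b) $E\omega^2=\sigma^2$ and $m<\sigma\sqrt{(u-1)(1-d)}$, and the window is fixed;*

*(c) $E\omega^2=\sigma^2>0$ and $m$ is arbitrary, and the window is slow, or is fixed with $u(1-D)^2>1$.*

Thus Theorem 1(a) is exact for every slow window, and Theorem 1(b) is exact when $d=0$ or $D=1$. We do not know the best constant in Theorem 1(b) for $d>0$ and $D<1$. The condition $u(1-D)^2\le1$ cannot be weakened for any $d$. Beyond it, the method can converge to the maximum point of $F$, however large the ratio $m/\sigma$ is.

**Proof.** By Theorem 2(ii), it suffices to find $\mu\in\mathcal P$ with $\int\omega\,d\mu>m$, for then $X_\mu=\{C_1\}$.

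1. Let $\omega=\pm C_2$ with equal probabilities. If $u\ge2$, the unit mass at $C_2$ belongs to $\mathcal K$, and its mean is at least $C_2\kappa(u)$.

If $u<2$, choose $\lambda>0$ with $\lambda\tanh\lambda-\ln\cosh\lambda=\ln u$. The law with density $e^{\lambda\omega/C_2}/\cosh\lambda$ has entropy $\ln u$. Its mean is

$$C_2\tanh\lambda=C_2(\ln u+\ln\cosh\lambda)/\lambda\ge C_2\kappa(u).$$

This proves (a) for slow windows. For long fixed windows, use Theorem 2(iii).

2. Let $A$ be an event of probability $p$, and let

$$\omega=\sigma\,\frac{1_A-p}{\sqrt{p(1-p)}}. \tag{16}$$

Take $p=(1-d)/(u-d)$. The law with density $u$ on $A$ and $d$ elsewhere belongs to $\mathcal P_1\subset\mathcal P_D$. Its mean is $\sigma\sqrt{(u-1)(1-d)}$, which proves (b).

3. Use (16) with $p=u^{-J}$, where $J$ is a large integer. Put $a_i=(u-1)u^i$ for $0\le i\le J$, and $a_i=a_Jd^{i-J}$ for $i>J$. Define

$$\varphi(\boldsymbol\omega)=1+\sum_{i\ge0}a_i1_A(\omega_i).$$

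Since $1+a_0=u$ and $da_{i-1}\le a_i\le ua_{i-1}$, we have $d\varphi(\boldsymbol\omega')\le\varphi(\boldsymbol\omega)\le u\varphi(\boldsymbol\omega')$. Hence $Q=\varphi P^\infty/Z$ belongs to $\Pi$, where

$$Z=1+p\sum_ia_i\le1+u+\frac{(u-1)d}{1-d}.$$

Moreover, $\int\omega_i\,dQ=a_i\sigma\sqrt{p(1-p)}/Z\ge0$. Keeping only the term $i=J$, we see that the corresponding $\mu\in\mathcal P_D$ has mean at least

$$\frac{\sigma D(u-1)\sqrt{1-p}}{Z}\,\big((1-D)\sqrt u\big)^J .$$

This tends to infinity with $J$ if $u(1-D)^2>1$. For a slow window, use $\mathcal P_D\subset\mathcal K$ with small $D$. ∎

**Problem 2.** Let $X=[0,1]$ and $f(x,\omega)=|x-\omega|$, with $\omega$ uniform on $[0,1]$. This is a one-commodity version of Problem 1 in [1], with equal costs of surplus and shortage. The solution is $1/2$.

Every $\mu\in\mathcal K$ has a density, so $z\in X_\mu$ if and only if $\mu[0,z]=1/2$. Among such laws, consider the one with density $1/(2z)$ on $[0,z]$ and $1/(2(1-z))$ on $(z,1]$. It has the least entropy, namely $-\frac12\ln(4z(1-z))$, and it belongs to $\mathcal P_1$ if any of them does. For this law $X_\mu=\{z\}$.

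By Theorem 2, the possible limits form an interval centered at $1/2$. Its half-length is

$$\tfrac12\min\{1-1/u,\ 1/d-1\}\quad\text{without averaging},\qquad \tfrac12\sqrt{1-u^{-2}}\quad\text{for a slow window}.$$

For a fast window, Theorem 1(c) leaves only the limit $1/2$. The table gives the half-lengths for two choices of the safeguard.

| $d$ | $u$ | No averaging | Slow window | Fast window |
|---|---|---|---|---|
| 1/4 | 3 | 0.333 | 0.471 | 0 |
| 0.99 | 1.01 | 0.005 | 0.070 | 0 |

When the step may change by only one percent per iteration, a slow window multiplies the worst error by about fourteen.
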